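\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof that SIR parameters can be estimated\\from early infections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clum and Mixon showed that on a locally tree-like regular graph, the early infection times of an SIR epidemic determine both of its rates up to a factor of $8$.
We give a short, self-contained proof of their theorem by computing the bias of their estimator with a single martingale.
The proof also yields better constants under a weaker hypothesis.
\end{abstract}

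\section{Introduction}

At the start of an outbreak, one can often record when people fall ill, but seldom when they stop being contagious.
A forecast nevertheless depends on both the infection rate and the recovery rate.
Clum and Mixon~\cite{ClumM:20} showed that on a suitable contact network, infection times alone reveal both rates up to constant factors.
They work with the following network version of the model of Kermack and McKendrick~\cite{KermackM:27}.

\begin{definition}[SIR model]
Let $G$ be a simple, connected graph of bounded degree, and let $\lambda,\mu>0$.
At time $t$, the vertices are partitioned into the susceptible set $S(t)$, the infected set $I(t)$, and the recovered set $R(t)$.
At time $0$, one vertex $o$ is infected and the others are susceptible; if $G$ is finite, then $o$ is uniformly random.
The partition evolves as a continuous-time Markov chain in which every infected vertex infects each of its susceptible neighbors at rate $\lambda$ and recovers at rate $\mu$.
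\end{definition}

Write $T(v)\in[0,\infty]$ for the time at which $v$ is infected, and put $U(t):=I(t)\cup R(t)$ and $U(\infty):=\bigcup_{t}U(t)$.

\begin{problem}
\label{prob.estimation}
Estimate $\lambda$ and $\mu$ from $G$ and the infection times up to some early time $t_1$.
\end{problem}

Clum and Mixon approach Problem~\ref{prob.estimation} by watching the vertices on the boundary of $U(t_0)$ from time $t_0$ to time $t_1$.
The difficulty is that some of these vertices have already recovered, unseen, and this biases the estimates.
The next example indicates how we will count them.

\begin{example}
\label{ex.weights}
Suppose an infected vertex has $k\geq1$ susceptible neighbors.
It recovers at rate $\mu$, and it causes an infection at rate $k\lambda$.
Give this infection the \textbf{weight} $1/k$.
Then the vertex produces weight at expected rate $\lambda$, whatever the value of $k$.
So, until it recovers or runs out of susceptible neighbors, its expected weight and its chance of having recovered grow in the fixed proportion $\lambda:\mu$.
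\hfill$\bigtriangleup$
\end{example}

This proportion gives a martingale with bounded increments, and the strong law for that martingale identifies the bias.
We apply the strong law to one epidemic on the infinite regular tree, and we pass to finite graphs only in the last step.
As a result, we never need to estimate how quickly the epidemic grows.
The argument in~\cite{ClumM:20}, which is the only earlier one we know, uses nine lemmas.
It involves a quantitative growth estimate, three applications of Bernstein's inequality, a union bound over patterns of recoveries, and nested conditioning on several events that depend on the size of the graph.
None of these is needed here.

Several ingredients are borrowed.
Weighting an infection by the reciprocal of the number of susceptibles is the device behind Becker's martingale estimators for households and homogeneously mixing populations~\cite{Becker:79,Becker:89}; see also~\cite{AnderssonB:00}.
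We apply it to the children of each vertex.
Coupling a sequence of epidemics to one branching process is classical~\cite{BallD:95}, as is the first-moment bound on the speed of such a process~\cite{Kingman:75}.
From~\cite{ClumM:20} we keep three ideas: infected boundary vertices supply independent samples that recovered ones merely dilute, the boundary is a constant fraction of $U(t_0)$, and survival is governed by a Galton--Watson process.
We do not assume any result of that paper.

Section~2 recalls the algorithm, states the theorem, and bounds the probability that the epidemic survives.
Section~3 proves the theorem, and Section~4 records a consequence of the proof along with some remaining questions.

\section{Parameter estimation from boundary infections}

Consider an infected vertex $a$ with a susceptible neighbor $b$ that only $a$ can infect.
For $b$ to be infected after a delay of $x$, the vertex $a$ must not recover in the meantime.
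The delay therefore has density
\begin{equation}
\label{eq.density}
\lambda e^{-\lambda x}\cdot e^{-\mu x}=\lambda e^{-(\lambda+\mu)x},
\qquad x>0,
\end{equation}
with the remaining mass at $\infty$.
It is finite with probability $\frac{\lambda}{\lambda+\mu}$, in which case its mean is $\frac{1}{\lambda+\mu}$.
Algorithm~\ref{alg.main} estimates these two numbers by $P$ and $Q$, and then it solves for $\lambda$ and $\mu$.
We count a run with $A'=\emptyset$ as a failure.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{A graph $G$, a radius $r$, times $0<t_0<t_1$, and the infection times $T$}
\KwResult{Estimates $\hat\lambda$ and $\hat\mu$}
Form the subgraph $B(r)$ induced by the vertices within distance $r$ of $o$.\\
Collect in $A$ every $a\in U(t_0)$ that is joined by a bridge of $B(r)$ to a vertex outside of $U(t_0)$.\\
Independently for each $a\in A$, choose one such neighbor $b(a)$ uniformly at random.\\
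Set $\tau:=t_1-t_0$, $Z_a:=\min(T(b(a))-t_0,\tau)$, and $A':=\{a\in A:Z_a<\tau\}$.\\
Set $P:=|A'|/|A|$ and $Q:=\frac{1}{|A'|}\sum_{a\in A'}Z_a$.\\
Return $\hat\lambda:=P/Q$ and $\hat\mu:=(1-P)/Q$.
\caption{The estimator of Clum and Mixon~\cite{ClumM:20}\label{alg.main}}
\end{algorithm}

A finite graph is \textbf{$(r,\eta)$-locally tree-like} if the ball of radius $r$ about $v$ induces a tree for at least a fraction $1-\eta$ of its vertices $v$.

\begin{theorem}[Main Result]
\label{thm.main}
Fix an integer $d\geq3$ and real numbers $c,\gamma,\lambda,\mu,\alpha,\beta>0$ with
\[
\alpha<\beta<\frac{c}{2e(d-1)\lambda},
\qquad
\lambda>h\mu,
\qquad\text{where}\qquad
h:=\frac{1}{d-2}\sum_{k=1}^{d-1}\frac1k.
\]
Put $(r,t_0,t_1):=(c,\alpha,\beta)\cdot\log_{d-1}n$, and run the SIR model on a sequence of $d$-regular, $(r,n^{-\gamma})$-locally tree-like graphs with $n\to\infty$ vertices.
Let $\mathcal{E}_0$ be the event that $B(r)$ is a tree, and let $\mathcal{E}_\infty$ be the event that some vertex outside of $B(r)$ is eventually infected.
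\begin{itemize}
\item[(i)]
It holds that $\mathbb{P}(\mathcal{E}_0\cap\mathcal{E}_\infty)\geq1-\frac{\mu}{(d-2)\lambda}-o(1)$.
\item[(ii)]
Given $\mathcal{E}_0\cap\mathcal{E}_\infty$, with probability tending to $1$, the output of Algorithm~\ref{alg.main} satisfies
\begin{equation}
\label{eq.success}
\hat\lambda\in[\lambda-h\mu-o(1),\lambda+o(1)],
\qquad
\hat\mu\in[\mu-o(1),(1+h)\mu+o(1)].
\end{equation}
\end{itemize}
\end{theorem}

This contains the main theorem of Clum and Mixon (Theorem~7 in~\cite{ClumM:20}).
Their theorem has the same setting, but it assumes $\lambda\geq6\mu$.
It asserts (i) with the larger quantity $\frac{\mu}{(d-2)\lambda-\mu}$ in place of $\frac{\mu}{(d-2)\lambda}$.
It also asserts that either $\liminf\mathbb{P}(\mathcal{E}_0\cap\mathcal{E}_\infty)=0$, or else (ii) holds with $\frac18\lambda$ and $8\mu$ in place of $\lambda-h\mu$ and $(1+h)\mu$.
Since
\[
\tfrac{1}{d-2}<h\leq\tfrac{1}{d-2}+\tfrac12\leq\tfrac32,
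\]
their hypothesis implies ours, and it gives $\lambda-h\mu\geq\frac34\lambda$ and $(1+h)\mu\leq\frac52\mu$.
Moreover, $h\to0$ as $d\to\infty$, so the factors of $8$ can be replaced by factors that tend to $1$, as suspected in~\cite{ClumM:20}.

Most of our work takes place on the infinite $d$-regular tree $\mathbb{T}$, rooted at $o$.
After $j$ transitions, the total transition rate is at most $(j+1)(d\lambda+\mu)$, and so almost surely only finitely many transitions occur in finite time.
Since $U(t)$ is connected and contains $o$, a vertex can only be infected by its parent.
We may therefore build the process from independent exponential clocks.
Upon infection, a vertex starts a recovery clock of rate $\mu$ and a clock of rate $\lambda$ for each child, and it infects a child when that child's clock rings, unless it has already recovered.
Let $\mathcal{S}:=\{|U(\infty)|=\infty\}$ be the event that the epidemic on $\mathbb{T}$ survives.

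\begin{lemma}
\label{lem.survival}
If $\theta:=\frac{\mu}{(d-2)\lambda}<1$, then $\mathbb{P}(\mathcal{S})\geq1-\theta$.
\end{lemma}

\begin{proof}
Let $X_k$ be the number of further infections caused by an infected vertex with $k$ susceptible children, and put $u_k:=1-\mathbb{E}\theta^{X_k}$.
We claim that $u_k\geq\frac{k(1-\theta)}{d-1}$ for $0\leq k\leq d-1$.
This is clear for $k=0$.
For $k\geq1$, the vertex infects a child before recovering with probability $\frac{k\lambda}{k\lambda+\mu}=\frac{k}{k+(d-2)\theta}$, and so by induction,
\[
u_k
=\frac{k}{k+(d-2)\theta}\cdot(1-\theta+\theta u_{k-1})
\geq\frac{d-1+(k-1)\theta}{k+(d-2)\theta}\cdot\frac{k(1-\theta)}{d-1}.
\]
In the first fraction on the right, the numerator exceeds the denominator by $(d-1-k)(1-\theta)\geq0$, which proves the claim.

The case $k=d-1$ says that the increasing function $f(s):=\mathbb{E}s^{X_{d-1}}$ satisfies $f(\theta)\leq\theta$.
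After discarding one branch at the root, $U(\infty)$ is a Galton--Watson tree with offspring generating function $f$.
Its extinction probability is the limit of $f(0),f(f(0)),\ldots$, and each of these terms is at most $\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}}

We begin on $\mathbb{T}$.
Since $\lambda>h\mu>\frac{\mu}{d-2}$, Lemma~\ref{lem.survival} gives $\mathbb{P}(\mathcal{S})\geq1-\theta>0$.
Let $A(t)$ be the set of vertices in $U(t)$ that have a susceptible child, and let $D(t):=|A(t)\cap R(t)|$ count those that have recovered.
As in Example~\ref{ex.weights}, an infection has weight $1/k$ if the vertex causing it had $k$ susceptible children just beforehand.
Let $W(t)$ be the total weight of the infections during $(0,t]$.

\begin{lemma}
\label{lem.martingale}
For every $t$, it holds that $W(t)\leq h|A(t)|$.
Almost surely on $\mathcal{S}$, as $t\to\infty$,
\[
|A(t)|\to\infty,
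\qquad
\lambda D(t)=\mu W(t)+o(|A(t)|).
\]
\end{lemma}

\begin{proof}
Each vertex of $U(t)\setminus A(t)$ has at least $d-1$ children in $U(t)$.
Thus $(d-1)|U(t)\setminus A(t)|\leq|U(t)|$, that is,
\begin{equation}
\label{eq.boundary}
|A(t)|\geq\tfrac{d-2}{d-1}|U(t)|\geq\tfrac12|U(t)|.
\end{equation}
In particular, $|A(t)|\to\infty$ on $\mathcal{S}$.
The weights of the infections caused by any one vertex form an initial segment of the increasing list $\frac{1}{d-1},\frac{1}{d-2},\ldots,1$, where for the root the list begins with the additional, smaller entry $\frac1d$.
Their mean is therefore at most $\frac{1}{d-1}\sum_{k=1}^{d-1}\frac1k=\frac{d-2}{d-1}h$.
Fewer than $|U(t)|$ infections occur during $(0,t]$, and so \eqref{eq.boundary} gives $W(t)\leq h|A(t)|$.

Let $M_j$ be the value of $\lambda D-\mu W$ after $j$ transitions, held constant if the epidemic ends.
A recovered vertex never enters or leaves $A(t)$, so $\lambda D-\mu W$ changes only through an infected vertex with $k\geq1$ susceptible children.
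Such a vertex recovers at rate $\mu$, which adds $\lambda$, and it infects a child at rate $k\lambda$, which subtracts $\mu/k$.
The next transition is selected with probability proportional to its rate, and
\[
\mu\cdot\lambda-k\lambda\cdot\frac{\mu}{k}=0.
\]
Hence $(M_j)$ is a martingale with $M_0=0$ and increments bounded by $\lambda+\mu$.
The Azuma--Hoeffding inequality~\cite{Azuma:67} gives $\mathbb{P}\{|M_j|\geq\epsilon j\}\leq2e^{-\epsilon^2j/(2(\lambda+\mu)^2)}$ for every $\epsilon>0$, and so $M_j=o(j)$ almost surely by Borel--Cantelli.
On $\mathcal{S}$, the number of transitions by time $t$ tends to infinity, and it is at most $2|U(t)|\leq4|A(t)|$.
Thus $\lambda D(t)-\mu W(t)=o(|A(t)|)$.
\end{proof}

It matters that $D(t)$ counts only recovered vertices with a susceptible child.
Lemma~12 in~\cite{ClumM:20} counts all recoveries, and its proof bounds the chance that the next transition is a recovery by $\frac{\mu}{\lambda+\mu}$.
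That bound requires at least $|I|$ edges between $I$ and $S$, which can fail once some infected vertices have no susceptible neighbors.
Such vertices have no effect on our martingale.

We can now read off the bias of the estimator:

\begin{lemma}
\label{lem.bias}
Run Algorithm~\ref{alg.main} on $\mathbb{T}$ with infinite radius and with $t_0,t_1$ as in Theorem~\ref{thm.main}, and put $w:=W(t_0)/|A(t_0)|\in[0,h]$.
Conditioned on $\mathcal{S}$, the following limits hold in probability as $n\to\infty$:
\[
\hat\lambda+w\mu\to\lambda,
\qquad
\hat\mu-w\mu\to\mu.
\]
\end{lemma}

\begin{proof}
Every edge of $\mathbb{T}$ is a bridge, so $A=A(t_0)$.
Let $N:=|A|-D(t_0)$ count the members of $A$ that are still infected at time $t_0$.
Since $t_0\to\infty$ and $w\mu\leq h\mu<\lambda$, Lemma~\ref{lem.martingale} gives
\begin{equation}
\label{eq.active}
\lambda\cdot\frac{N}{|A|}=\lambda-w\mu+o(1),
\qquad
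N\to\infty
\end{equation}
almost surely on $\mathcal{S}$.

For $i\in\{0,1\}$, put $\Sigma_i:=\sum_{a\in A'}Z_a^i$.
Condition on the state at time $t_0$ and on the choices $b(a)$, but not on $\mathcal{S}$.
If $a$ has recovered, then $b(a)$ is never infected, and so $a\notin A'$.
For the other $N$ members of $A$, the delays $T(b(a))-t_0$ are determined by disjoint pairs of memoryless clocks, and so they are independent with law~\eqref{eq.density}.
Thus $\Sigma_i$ is a sum of $N$ independent terms, each with mean
\[
\nu_i:=\int_0^\tau x^i\lambda e^{-(\lambda+\mu)x}\,dx
\]
and variance at most $C_i:=\int_0^\infty x^{2i}\lambda e^{-(\lambda+\mu)x}\,dx$.
Apply Chebyshev's inequality and average over the conditioning to get, for all $\epsilon,K>0$,
\[
\mathbb{P}(\mathcal{S}\cap\{|\Sigma_i-N\nu_i|>\epsilon N\})
\leq\mathbb{P}(\mathcal{S}\cap\{N<K\})+\frac{C_i}{\epsilon^2K}.
\]
By \eqref{eq.active}, the right-hand side vanishes as $n\to\infty$ and then $K\to\infty$.
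Since $\tau\to\infty$, we also have $\nu_i\to\lambda/(\lambda+\mu)^{i+1}$.
Hence $\Sigma_i/N\to\lambda/(\lambda+\mu)^{i+1}$ in probability, conditioned on $\mathcal{S}$.
With $o(1)$ understood in this sense,
\[
\hat\lambda+\hat\mu=\frac1Q=\frac{\Sigma_0}{\Sigma_1}=\lambda+\mu+o(1),
\qquad
\hat\lambda=\frac{N}{|A|}\cdot\frac{\Sigma_0}{N}\cdot\frac1Q=\lambda\cdot\frac{N}{|A|}+o(1).
\]
Together with \eqref{eq.active}, these give both limits.
\end{proof}

We now pass from $\mathbb{T}$ to the $n$-vertex graph $G$.
Take $n$ large enough that $m:=\lfloor r\rfloor\geq1$, and condition on any initial vertex $o$ for which $\mathcal{E}_0$ holds.
Since $G$ is $d$-regular, we may identify $B(r)$ with the ball of radius $m$ in $\mathbb{T}$.
In both graphs, the edges leaving this ball consist of $d-1$ edges at each vertex of depth $m$.
Until the infection first leaves the ball, the two epidemics therefore have the same transition rates inside the ball and the same total rate of leaving it.
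Couple them so that they agree until they leave the ball, which they do simultaneously or not at all.

Under this coupling, $\mathcal{E}_\infty$ is the event $\mathcal{S}_m$ that the epidemic on $\mathbb{T}$ reaches depth $m+1$.
The events $\mathcal{S}_m$ decrease to $\mathcal{S}$, so $\mathbb{P}(\mathcal{S}_m\setminus\mathcal{S})\to0$.
Also, (i) follows from
\[
\mathbb{P}(\mathcal{E}_0\cap\mathcal{E}_\infty)
=\mathbb{P}(\mathcal{E}_0)\cdot\mathbb{P}(\mathcal{S}_m)
\geq(1-n^{-\gamma})(1-\theta).
\]

For (ii), let $\mathcal{L}$ be the event that the epidemic on $\mathbb{T}$ reaches depth $m$ by time $t_1$.
There are at most $d^m$ vertices of depth $m$.
For a given one to be infected by time $t_1$, the $m$ clocks along its path from the root must sum to at most $t_1$.
These clocks have joint density at most $\lambda^m$, and the simplex in question has volume $t_1^m/m!$.
Thus
\[
\mathbb{P}(\mathcal{L})
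\leq\frac{(d\lambda t_1)^m}{m!}
\leq\Big(\frac{ed\lambda t_1}{m}\Big)^m
\to0,
\qquad\text{since}\qquad
\frac{ed\lambda t_1}{m}\to\frac{ed\lambda\beta}{c}<\frac{d}{2(d-1)}<1.
\]
Outside of $\mathcal{L}$, the two epidemics agree through time $t_1$, and every edge leaving $U(t_0)$ lies in the tree $B(r)$ and is a bridge of it.
If we use the same choices $b(a)$, then the run of Algorithm~\ref{alg.main} on $G$ has the same output as the run on $\mathbb{T}$ in Lemma~\ref{lem.bias}.

Fix $\epsilon>0$.
Let $\mathcal{F}_G$ and $\mathcal{F}_{\mathbb{T}}$ be the events that these respective runs fail to satisfy \eqref{eq.success} with $\epsilon$ in place of each $o(1)$.
Since $w\in[0,h]$, Lemma~\ref{lem.bias} gives $\mathbb{P}(\mathcal{F}_{\mathbb{T}}\cap\mathcal{S})\to0$, and so
\[
\mathbb{P}(\mathcal{F}_G\,|\,\mathcal{E}_0\cap\mathcal{E}_\infty)
\leq\frac{\mathbb{P}(\mathcal{F}_{\mathbb{T}}\cap\mathcal{S})+\mathbb{P}(\mathcal{S}_m\setminus\mathcal{S})+\mathbb{P}(\mathcal{L})}{\mathbb{P}(\mathcal{S})}
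\to0.
\]
This holds for every fixed $\epsilon>0$, and hence also when $\epsilon=\epsilon_n$ tends to $0$ sufficiently slowly.
This proves (ii).
\qed

\section{Discussion}

Our proof identifies the bias of Algorithm~\ref{alg.main} as $\mp w\mu$.
While the epidemic remains inside the tree $B(r)$, each vertex is infected by its parent, and so $w$ can be computed from the infection times.
The bias can therefore be removed.
Indeed, Lemma~\ref{lem.bias} and the coupling above show that
\[
\tilde\mu:=\frac{\hat\mu}{1+w},
\qquad
\tilde\lambda:=\hat\lambda+w\tilde\mu
\]
converge in probability to $\mu$ and $\lambda$, conditioned on $\mathcal{E}_0\cap\mathcal{E}_\infty$, under the hypotheses of Theorem~\ref{thm.main}.

Some questions remain.
Clum and Mixon suggest that the natural hypothesis is $(d-2)\lambda>\mu$, and ours is stronger than this by a factor of order $\log d$.
We used the stronger hypothesis only to obtain $N\to\infty$ in \eqref{eq.active}.
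Next, neither Theorem~\ref{thm.main} nor the theorem in~\cite{ClumM:20} specifies a rate of convergence, and the fluctuations of the martingale $(M_j)$ may be a route to confidence intervals.
Finally, the martingale property does not use regularity, so the same approach may apply to locally tree-like graphs with varying degrees.

\end{document}
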